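# On the tradeoff of average queue length and average service cost for single server queues with bounded IID arrivals and arbitrary service cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discrete time single server queue with bounded IID arrivals, an IID fade state, bounded service batches, and no admission control. The arrival rate is below capacity, and with positive probability the arrivals in a slot exceed the largest available service batch. Let $Q^*(V)$ be the minimum average queue length when the average service cost may exceed the least cost needed for stability by $V$. For monotone policies, Sukumaran found the order of $Q^*(V)$ as $V\downarrow0$ for piecewise linear costs, and found it up to a logarithmic factor for costs with positive curvature.

We determine $Q^*(V)$ up to an additive constant, over all policies and for all $V>0$. The cost may be any nonnegative lower semicontinuous function of the batch size that vanishes at zero, and the fade distribution is arbitrary. The answer comes from one first order differential equation, whose diffusion coefficient is fitted to a Cramér root. We deduce a formula for the order of $Q^*(V)$ for every such cost. We also obtain expansions with bounded remainder when the minimum cost is linear on both sides of the arrival rate, and for power law costs.

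## 1 Introduction

In this paper we ask how short a queue can be kept on average when its average service cost is constrained. The standard example is a fading link, for which the cost is transmit power. By Little's law the question is equivalent to that of the minimum average delay.

Sukumaran [1] showed that, for a class of monotone stationary policies, the answer depends on the shape of the minimum cost function $c(\cdot)$ near the arrival rate $\lambda$. As the cost margin $V$ vanishes, the minimum average queue length for piecewise linear $c$ is bounded, or $\Theta(\log(1/V))$, or $\Theta(1/V)$. For $c''(\lambda)>0$ it is $\Omega(V^{-1/2})$ and $O(V^{-1/2}\log(1/V))$. The last chapter of [1] lists tight non-asymptotic bounds as an open problem.

For the model of Section 1.2 we construct one function $\Phi$ such that
$$|Q^*(V)-\Phi(V)|\le C\qquad\text{for all }V>0,$$
where $Q^*(V)$ is the optimum over all policies. No convexity or smoothness of the cost is required. The constant $C$ depends only on a bound on the batch sizes and on two further parameters, defined in Section 2.2.

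### 1.1 Methodology

We attach a price $z$ to a unit of service and consider the cheapest action at that price. Under this action the queue is a random walk with drift $-u(z)$ and Cramér root $\theta(z)$. We replace the walk by the diffusion with the same drift and the same Cramér root, whose diffusion coefficient is $v=u/\theta$. If $\epsilon$ is the holding cost per customer, this suggests that the price $y(x)$ used at queue length $x$ should solve
$$v(y)\,y'=D(y)+\epsilon(g-x).$$
Here $D$ is the duality gap of the static cost minimization, and $\epsilon g$ is the optimal value in excess of $c(\lambda)$.

The function $y$ does not solve the optimality equation of the queue. Apart from a term of order $\epsilon$, however, its relative error at $x$ is controlled by the increase of $u(y(\cdot))$ over a bounded window around $x$. Since $u$ is monotone and bounded, these increases have a bounded integral, even if $u$ has infinitely many jumps. Compressing the $x$ axis in proportion to them gives a subsolution, and stretching it gives a supersolution. Neither operation moves any point by more than a constant.

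### 1.2 System model

In slot $n\ge1$ the amount of arriving work is $A[n]$ and the fade state is $H[n]$. The pairs $(A[n],H[n])$ are IID copies of $(A,H)$, where $0\le A\le B$, $\lambda=\mathbb EA$, and $H$ takes values in a Borel space. We allow $A$ and $H$ to be dependent. From a fixed $Q[0]$, the queue evolves as
$$Q[n]=Q[n-1]-S[n]+A[n],\qquad 0\le S[n]\le\min(Q[n-1],B).$$
A policy $\gamma$ chooses $S[n]$ from the past, the state $H[n]$, and independent randomization.

Serving $s\in[0,B]$ in state $h$ costs $P(h,s)\in[0,\infty]$. The function $P$ is Borel, lower semicontinuous in $s$, and satisfies $P(h,0)=0$. An infinite value forbids a batch size. With $\bar s(h)=\sup\{s:P(h,s)<\infty\}$, we assume throughout:

- **M1:** $\Pr\{A>\bar s(H)\}>0$.
- **M2:** $\lambda<\mathbb E\,\bar s(H)$.

Assumption M1 follows from assumption A1 or RA1 of [1]. The model includes the integer valued and real valued single queue models of [1, Chapters 4 and 5] with IID input and no admission control. It also includes the non-convex error cost of R-model-B in [1, Chapter 6].

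### 1.3 Related work

Berry and Gallager [3] proved the $\Omega(V^{-1/2})$ bound for strictly convex costs. Neely [4] extended it to downlinks, attained it up to a logarithmic factor, and attained $O(\log(1/V))$ on linear pieces of $c$. Sukumaran [1] and Vineeth and Mukherji [2] proved the lower bounds for piecewise linear $c$ under monotone policies. For an M/M/1 queue with a controlled arrival rate, Qu and Varma [5] recently obtained the orders $\Theta(V^{-1/2})$ and $\Theta(\log(1/V))$, with explicit constants in their upper and lower bounds, under differentiability assumptions on the reward. These works treat different shapes of the cost by separate arguments.

Our proof uses several known ideas. George and Harrison [6] wrote the M/M/1 optimality equation as a first order recursion involving the convex conjugate of a general cost. Ata, Harrison and Shepp [7] used the corresponding differential equation for a Brownian model. Bounding an optimality gap by inserting the solution of a diffusion equation into the discrete optimality equation is the method of Ata and Gurvich [8], Huang and Gurvich [9], and Braverman, Gurvich and Huang [10]. Braverman, Dai and Fang [11] improve steady state approximations by building higher moments into the diffusion coefficient. Choosing a coefficient so that exponentials are reproduced exactly is the exponential fitting of Il'in [12]. Our contribution is to show that this choice, combined with the deformation in Section 1.1, gives a bounded error for every cost function in the above model.

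### 1.4 Overview

Section 2 formulates the problem and defines $\Phi$. Section 3 proves the lower and upper bounds, which are combined in Theorem 3.5. Section 4 derives asymptotic consequences, summarized in Table 1.

| Shape of $c$ near $\lambda$ | Result in [1] (admissible policies) | Result here (all policies) |
|---|---|---|
| Linear piece | bounded, or $\Theta(\log\frac1V)$ | explicit integral $+\,O(1)$ (Proposition 4.2) |
| Corner between linear pieces | $\Theta(\frac1V)$ | $\frac{\sigma^2\Delta}{4V}+$ explicit integral $+\,O(1)$ (Proposition 4.2) |
| $c''(\lambda)>0$ | $\Omega(V^{-1/2})$, $O(V^{-1/2}\log\frac1V)$ | $\Phi(V)+O(1)=\Theta(V^{-1/2})$ (Theorem 3.5, Proposition 4.1) |
| Power $p>1$, under (13) | not treated for $p\ne2$ | $K_pV^{-1/p}+\nu\log\frac1V+O(1)$ (Proposition 4.3) |
| Arbitrary | not treated | $\Phi(V)+O(1)$ for all $V>0$ (Theorem 3.5) |

*Table 1: The minimum average queue length for the model of Section 1.2.*

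## 2 Problem formulation

### 2.1 The tradeoff problem

For a policy $\gamma$ let
$$\overline Q(\gamma)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^{N}\mathbb EQ[n-1],\qquad \overline P(\gamma)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb EP(H[n],S[n]).$$
Let $c(r)$ be the infimum of $\mathbb EP(H,S)$ over randomized functions $S$ of $H$ with $\mathbb ES=r$. This function is finite and convex on $[0,\mathbb E\bar s(H))$, and $\lambda$ is interior to this interval. The problem TRADEOFF is to find
$$Q^*(V)=\inf\{\overline Q(\gamma):\overline P(\gamma)\le c(\lambda)+V\}.$$

### 2.2 Prices and Cramér roots

For $z\in\mathbb R$ let $s_z(h)$ be the smallest minimizer of $P(h,s)-zs$. It is nondecreasing and left continuous in $z$, vanishes for $z\le0$, and tends to $\bar s(h)$ as $z\to\infty$. Its right limit $s_{z+}(h)$ is also a minimizer at price $z$. For $z\ge0$ we have $P(h,s_z(h))\le zB$. Define
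$$X_z=A-s_z(H),\qquad u(z)=-\mathbb EX_z,\qquad D(z)=c(\lambda)-\mathbb E[P(H,s_z(H))+zX_z].\tag{1}$$
Then $D(z)=c(\lambda)+c^*(z)-z\lambda$, where $c^*$ is the convex conjugate of $c$. So $D$ is convex and nonnegative, and its left derivative is $u$. Its zero set is $[m_-,m_+]$, where $m_-$ and $m_+$ are the left and right slopes of $c$ at $\lambda$. The total increase of $u$ is at most $B$.

At low prices the queue cannot decrease. Let
$$z_*=\sup\{z:X_z\ge0\text{ a.s.}\}\ge0.$$
Left continuity gives $X_{z_*}\ge0$ a.s. By M1, $u(z_*)<0$, and so $z_*\le m_-$.

We call $z_0$ a *cutoff price* if $z_0\in\{z_*\}\cup(z_*,m_-)$ and $\Pr\{A<s_{z_0+}(H)\}>0$. One always exists. If $z_*<m_-$, every point of $(z_*,m_-)$ qualifies. If $z_*=m_-$, then $z_*$ qualifies, by M1 and $u(m_-+)\ge0$.

Fix a cutoff price $z_0$ and a number $\delta>0$ such that
$$\Pr\{A-\bar s(H)\ge\delta\}\ge\delta,\qquad \Pr\{A-s_{z_0+}(H)\le-\delta\}\ge\delta.\tag{2}$$
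Put $L=(z_0-z_*)/D(z_0)$ if $z_0>z_*$, and $L=0$ otherwise.

For $z>z_0$ define $\theta(z)$ and $v(z)$ by
$$\mathbb E\int_0^{X_z}e^{\theta(z)t}\,dt=0,\qquad v(z)=\mathbb E\int_0^{X_z}\!\!\int_0^te^{\theta(z)r}\,dr\,dt.\tag{3}$$
All integrals are oriented. The first expectation is strictly increasing in $\theta$, and by (2) it takes both signs, so $\theta(z)$ is well defined. We have
$$\mathbb Ee^{\theta(z)X_z}=1,\qquad u=\theta v.$$
If $u(z)=0$, then $\theta(z)=0$ and $v(z)=\mathbb EX_z^2/2$.

**Lemma 2.1.** *On $(z_0,\infty)$ the function $\theta$ is nondecreasing. There are positive constants $\bar\theta,\underline v,\bar v,C$, depending only on $B$ and $\delta$, such that*
$$|\theta|\le\bar\theta,\qquad \underline v\le v\le\bar v,\qquad |\theta(z)-\theta(z')|+|v(z)-v(z')|\le C|u(z)-u(z')|.$$

*Proof.* Monotonicity follows from (3), since $X_z$ is nonincreasing in $z$. By (2), $1=\mathbb Ee^{\theta X_z}\ge\delta e^{|\theta|\delta}$, which bounds $\theta$. Since $\delta^3\le\mathbb EX_z^2\le B^2$, the bounds on $v$ follow.

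For $|\theta|\le\bar\theta$, the derivative in $\theta$ of the first expectation in (3) is at least $e^{-\bar\theta B}\delta^3/2$. Changing $z$ to $z'$ changes that expectation by at most $e^{\bar\theta B}\mathbb E|X_z-X_{z'}|=e^{\bar\theta B}|u(z)-u(z')|$. This gives the estimate for $\theta$, and the one for $v$ then follows from (3). ∎

### 2.3 The function $\Phi$

For $\epsilon>0$ consider positive, locally absolutely continuous solutions of
$$F'(z)=u(z)-\frac{\epsilon v(z)}{F(z)}=v(z)\Big(\theta(z)-\frac{\epsilon}{F(z)}\Big).\tag{4}$$
Equivalently, $W=F-D$ satisfies $W'=-\epsilon v/(D+W)$. A solution is *global* if it is defined and positive on $[z_0,\infty)$.

**Lemma 2.2.** *There is a least global solution $F_\epsilon$. It is also the least positive solution on every $[z,\infty)$ with $z\geq z_0$. Moreover:*

*(a) Any solution with $F(z)\ge\epsilon/\theta(z)$ at some $z>m_+$ is global.*

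*(b) $F_\epsilon\ge\epsilon/\bar\theta$ everywhere, and $F_\epsilon(z)\le\epsilon/\theta(z)$ for $z>m_+$.*

*(c) $F_\epsilon(z_0)-D(z_0)$ is positive and tends to $0$ as $\epsilon\downarrow0$.*

The proof is in Appendix A. We define
$$\boxed{\;g(\epsilon)=\frac{F_\epsilon(z_0)-D(z_0)}{\epsilon},\qquad \Phi(V)=\sup_{\epsilon>0}\Big\{g(\epsilon)-\frac V\epsilon\Big\}.\;}\tag{5}$$

## 3 Analysis of TRADEOFF

In Sections 3.1 and 3.2 all constants depend only on $B$ and $\delta$. From Section 3.3 on they may also depend on $L$. The value of $C$ may change from line to line.

### 3.1 Preliminaries

Fix $\epsilon>0$ and $g\in(0,g(\epsilon)]$. Let $F$ solve (4) with $F(z_0)=D(z_0)+\epsilon g$. Let $y(x)$ be the inverse of the map $z\mapsto\int_{z_0}^zv/F$, and put $f(x)=F(y(x))$. Integrating the equation for $W$ gives $f(x)=D(y(x))+\epsilon(g-x)$. There are two cases.

- If $g=g(\epsilon)$, then $F$ is bounded by Lemma 2.2(b). So $y$ is defined on $[0,\infty)$ and tends to infinity.
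- If $g<g(\epsilon)$, then $F$ reaches zero at a finite price $z_1$, which corresponds to $x_1=g+D(z_1)/\epsilon$. For $x\ge x_1$ we set $y(x)=z_1$ and $f(x)=0$.

In both cases $y$ and $f$ are locally Lipschitz, and almost everywhere on $(0,\infty)$
$$y'=\frac f{v(y)},\qquad |f'-\theta(y)f|\le\epsilon.\tag{6}$$
For $x<0$ set $y(x)=\max\{z_*,\,z_0+D(z_0)x\}$ and $f(x)=D(y(x))+\epsilon(g-x)$. Then $y$ is nondecreasing on $\mathbb R$, it equals $z_*$ on $(-\infty,-L]$, and for all $x$
$$f(x)-D(y(x))\ge\epsilon(g-x),\quad\text{with equality if }g=g(\epsilon).\tag{7}$$

Define
$$\omega(x)=u(y(x+B))-u(y(x-B)),\qquad R(x,b)=\mathbb E\int_0^{X_{y(x)}}\big(y(x+bt)-y(x)\big)\,dt.$$

**Lemma 3.1.** *There are $c_1,C_1>0$ such that for $x>B$ and $0<b\le1$, with $f=f(x)$ and $\omega=\omega(x)$:*

*(a) $y(x+B)-y(x-B)\le C_1(f+\epsilon)$.*

*(b) $R(x,1)\ge f-C_1(\omega f+\epsilon)$.*

*(c) $R(x,b)\le f-c_1(1-b)f+C_1b(\omega f+\epsilon)$.*

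*(d) $f(x+r)+f(x-r)\ge f-\epsilon r$ for $0<r<x$.*

*Proof.* Write $\theta,v,X$ for the values at the price $y(x)$. By (6), for $|t|\le B$,
$$f(x+t)=f\exp\Big(\int_x^{x+t}\theta(y(r))\,dr\Big)+O(\epsilon).$$
By Lemma 2.1, $\theta(y(\cdot))$ and $v(y(\cdot))$ vary by $O(\omega)$ on this window. Hence
$$y'(x+t)=\frac fv\,e^{\theta t}+O(\omega f+\epsilon).$$
Since $\omega\le B$, this gives (a). Integrating twice gives
$$R(x,b)=f\chi(b)+O\big(b(\omega f+\epsilon)\big),\qquad \chi(b)=\frac1v\,\mathbb E\int_0^X\!\!\int_0^{bt}e^{\theta r}\,dr\,dt.$$
By (3), $\chi(1)=1$. Also $\chi'(b)=v^{-1}\mathbb E\int_0^Xte^{\theta bt}dt\ge e^{-2\bar\theta B}$ on $(0,1]$. These two facts give (b) and (c).

For (d) we use the monotonicity of $\theta(y(\cdot))$. If $\theta\ge0$, then $f'\ge-\epsilon$ to the right of $x$. If $\theta<0$, then $f'\le\epsilon$ on $(0,x)$. So one of the two terms in (d) is at least $f-\epsilon r$, and the other is nonnegative. ∎

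We now define the deformation. Let $K$ be a large constant, whose required size is given in the next two proofs. Put $M=(2+KB)B$ and
$$\alpha(x)=1+K\big[u(y(x+M))-u(y(x-M))\big].$$
The function $u(y(\cdot))$ is nondecreasing with total increase at most $B$. Therefore
$$1\le\alpha\le1+KB,\qquad \int_{\mathbb R}(\alpha-1)\le2KMB,\tag{8}$$
$$\alpha(x')\ge1+K\omega(x)\quad\text{whenever }|x'-x|\le(1+KB)B.\tag{9}$$

### 3.2 Lower bound

**Lemma 3.2.** *For every policy $\gamma$ and every $\epsilon>0$,*
$$\overline P(\gamma)+\epsilon\overline Q(\gamma)\ge c(\lambda)+\epsilon\,(g(\epsilon)-C).$$

*Proof.* Take $0<g<g(\epsilon)$, so that $y$ is bounded. Let $x(q)$ be the inverse of $x\mapsto\int_M^xdr/\alpha(r)$. Put $Y(q)=y(x(q))$ and $J(q)=\int_0^qY$. By (8), for $q\ge0$,
$$M\le x(q)\le q+M+2KMB.\tag{10}$$

Fix $q\ge0$ and write $x=x(q)$, $z=y(x)$, $f=f(x)$, $\omega=\omega(x)$ and $a=1+K\omega$. For $|t|\le B$, (8) and (9) show that $x(q+t)-x$ has the sign of $t$, and that its modulus lies between $a|t|$ and $(1+KB)B$. In particular $Y(q+t)\ge z_0$.

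For each outcome of $(A,H)$ we bound
$$N(s)=P(H,s)+J(q+A-s)-J(q)$$
from below, uniformly over $s\le\bar s(H)$. Since $s_{z_0+}(H)$ minimizes $P(H,s)-z_0s$ and $Y\ge z_0$ on $[q-B,q+B]$, a smaller batch cannot give a smaller $N$. So we may assume $s\ge s_{z_0+}(H)$. Write $N=N_1+N_2$, where
$$N_1(s)=P(H,s)+\int_0^{A-s}y(x+t)\,dt,\qquad N_2(s)=\int_0^{A-s}\big(Y(q+t)-y(x+t)\big)\,dt.$$

*The term $N_1$.* Let $z^\pm=y(x\pm B)$, and suppress the argument $H$. For $s\ge s_z$, the minimizing properties of $s_{z^+}$ and $s_z$ give
$$\begin{aligned}N_1(s)-N_1(s_z)&\ge P(s)-P(s_z)-z^+(s-s_z)\\&\ge P(s_{z^+})-P(s_z)-z^+(s_{z^+}-s_z)\\&\ge-(z^+-z)(s_{z^+}-s_z).\end{aligned}$$
For $s\le s_z$ the same steps give the bound $-(z-z^-)(s_z-s_{z^-})$. Thus $N_1(s)\ge N_1(s_z)-(z^+-z^-)(s_{z^+}-s_{z^-})$ for all $s$. By (1) and Lemma 3.1(a),(b), the expectation of the right side is
$$c(\lambda)-D(z)+R(x,1)-(z^+-z^-)\,\omega\ \ge\ c(\lambda)-D(z)+f-C_2(\omega f+\epsilon),$$
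where $C_2$ does not depend on $K$.

*The term $N_2$.* Its integrand has the sign of $t$ and modulus at least $|y(x+at)-y(x+t)|$. So $N_2\ge0$ always. On the two disjoint events in (2) we have $A-s\ge\delta$ and $A-s\le-\delta$ respectively, whatever the value of $s$. Hence $N_2$ has a lower bound, not depending on $s$, whose expectation is at least
$$\frac\delta{\bar v}\int_0^\delta\!\!\int_t^{at}\big[f(x+r)+f(x-r)\big]\,dr\,dt\ \ge\ \frac{\delta^3}{2\bar v}\,K\omega\,(f-\epsilon a\delta).$$
Here we used (6), Lemma 3.1(d), and $a\delta<M\le x$.

Take $K\ge2\bar vC_2/\delta^3$. Then the gain from $N_2$ cancels the loss $C_2\omega f$. By (7) and (10), for any choice of $S$,
$$\mathbb EN(S)\ge c(\lambda)-D(z)+f-C\epsilon\ge c(\lambda)+\epsilon(g-q-C).$$

Apply this conditionally on the past in slots $1,\dots,T$, and add:
$$\frac1T\sum_{n=1}^T\mathbb E\big[P(H[n],S[n])+\epsilon Q[n-1]\big]+\frac{\mathbb EJ(Q[T])-J(Q[0])}T\ge c(\lambda)+\epsilon(g-C).$$
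We may assume $\overline Q(\gamma)<\infty$. Then $\mathbb EQ[T]/T\to0$ along a subsequence. Since $J$ is Lipschitz, the second term on the left vanishes along that subsequence. Finally let $g\uparrow g(\epsilon)$. ∎

Letting $\epsilon\downarrow0$ also shows that $\overline P(\gamma)\ge c(\lambda)$ whenever $\overline Q(\gamma)<\infty$.

### 3.3 Upper bound

**Lemma 3.3.** *For every $\epsilon>0$ there is a nondecreasing function $Y$ with the following property. Let $\gamma_\epsilon$ be the stationary policy that serves $0$ if $q<B$ and $s_{Y(q)}(h)$ if $q\ge B$. Under $\gamma_\epsilon$, from any fixed initial state, $\sup_T\mathbb EQ[T]^2<\infty$ and*
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\big[P(H[n],S[n])+\epsilon Q[n-1]\big]\le c(\lambda)+\epsilon\,(g(\epsilon)+C).$$

*Proof.* Take $g=g(\epsilon)$ and $K\ge C_1/c_1$. We first find, for every $x$, a factor $b\le 1$ such that
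$$R(x,b)\le f(x)+C\epsilon.\tag{11}$$

For $x>B$ take $b=1/(1+K\omega(x))$. Then $1-b=K\omega(x)b$, and (11) follows from Lemma 3.1(c).

For $x\le B$ we argue directly. By (6) and $f(0)\ge D(z_0)$, we have $y'\le C(f(0)+\epsilon)$ on $(-\infty,2B]$. Also $f(0)\le C(f(x)+\epsilon)$. For $0\le x\le B$ this follows from (6). For $x<0$ it holds because $D$ is nonincreasing to the left of $m_-$, so that $f(x)\ge f(0)$. Hence $R(x,b)\le Cb(f(x)+\epsilon)$ for $b\le1$, and (11) holds with a constant $b=b_0\in(0,1]$.

Let $x(q)$ be the inverse of
$$q(x)=2B+\int_{-L}^x\big(\alpha(r)+b_0^{-1}\mathbb I\{r\le2B\}\big)\,dr.$$
Put $Y(q)=y(x(q))\ge0$ and $J(q)=\int_0^qY$. The difference $q(x)-x$ is nondecreasing, and by (8)
$$q(x)-x\le2B+L+2KMB+(L+2B)/b_0.$$

Fix $q\ge B$, and let $x=x(q)$ and $z=Y(q)$. Let $b$ be the factor chosen for $x$ in (11). By (9) and the definition of $q(\cdot)$, we have $|x(q+t)-x|\le b|t|$ for $|t|\le B$. Since $y$ is nondecreasing, (1), (11) and (7) give
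$$\begin{aligned}\mathbb E\big[P(H,s_z(H))+J(q+X_z)-J(q)\big]&=c(\lambda)-D(z)+\mathbb E\int_0^{X_z}(Y(q+t)-z)\,dt\\&\le c(\lambda)-D(z)+R(x,b)\\&\le c(\lambda)+\epsilon(g-q+C).\end{aligned}\tag{12}$$

The policy is feasible because it serves only when $q\ge B$. For $B\le q\le2B$ it uses the price $z_*$, at which the queue cannot decrease. So once the queue reaches $[B,\infty)$, it stays there. It gets there in finite expected time because $\lambda>0$, and the earlier slots contribute a bounded expected amount. Summing (12) and using $J\ge0$ proves the bound on the averages.

Finally fix $z_+>m_+$, and choose $q_+\ge B$ with $Y(q_+)\ge z_+$. Let $Z[n]=\max\{Z[n-1]+A[n]-s_{z_+}(H[n]),0\}$ with $Z[0]=0$. By induction, $Q[n]\le Q[0]+q_++B+Z[n]$. The increments of $Z$ have the Cramér root $\theta(z_+)>0$, so Kingman's inequality [13] gives $\Pr\{Z[n]\ge t\}\le e^{-\theta(z_+)t}$. This bounds the second moments. ∎

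Lemma 3.3 controls the upper limit of a sum, whereas TRADEOFF involves two separate upper limits. Restarting the policy periodically removes this difference.

**Lemma 3.4.** *For every $\epsilon>0$,*
$$\inf_\gamma\big[\overline P(\gamma)+\epsilon\overline Q(\gamma)\big]\le c(\lambda)+\epsilon\,(g(\epsilon)+C).$$

The proof is in Appendix B.

### 3.4 Characterization of $Q^*(V)$

**Theorem 3.5.** *Consider the model of Section 1.2 under M1 and M2. Let $z_0,\delta,L$ be as in Section 2.2, and let $\Phi$ be given by (5). There is a constant $C$, depending only on $B$, $\delta$ and $L$, such that*
$$|Q^*(V)-\Phi(V)|\le C\qquad\text{for all }V>0.$$

*Proof.* By Lemma 3.2, every feasible policy has $\overline Q\ge g(\epsilon)-V/\epsilon-C$ for every $\epsilon$. So $Q^*(V)\ge\Phi(V)-C$.

The function $Q^*$ is nonincreasing. It is convex, because a policy may be selected at random before the first slot. It is finite for $V>0$, by Lemma 3.4 and $\epsilon g(\epsilon)\to0$. So it has a subgradient $-\beta\le0$ at $V$, and every policy with finite averages satisfies
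$$\overline Q(\gamma)+\beta\big(\overline P(\gamma)-c(\lambda)\big)\ge Q^*(V)+\beta V.$$
If $\beta>0$, Lemma 3.4 with $\epsilon=1/\beta$ gives $Q^*(V)\le g(\epsilon)-V/\epsilon+C\le\Phi(V)+C$.

If $\beta=0$, Lemma 3.4 and $\overline P\ge c(\lambda)$ give $Q^*(V)\le g(\epsilon)+C\le\Phi(V)+V/\epsilon+C$ for every $\epsilon$. Let $\epsilon\to\infty$. ∎

**Remark 3.6.** For given $B,\delta,L$, the constant does not depend on the number of batch sizes or fade states, on the curvature of the cost, or on the capacity margin $\mathbb E\bar s(H)-\lambda$. With finitely many batch sizes and fade states, $z_*$ is itself a cutoff price, so one may take $L=0$.

## 4 Asymptotic behaviour of the tradeoff curve

By Theorem 3.5, the growth of $Q^*(V)$ can be read from equation (4).

### 4.1 The order for an arbitrary cost function

For $w>0$ let $\zeta(w)>m_+$ solve $D(\zeta(w))=w$, and put
$$I(w)=\int_{z_0}^{\zeta(w)}\frac{dz}{D(z)+w}.$$

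**Proposition 4.1.** *For all $V>0$, the ratio $(1+Q^*(V))/I(V)$ lies between two positive constants that depend only on $B,\delta,L$.*

*Proof.* The function $wI(w)$ is nondecreasing. The part of $I(w)$ over $[m_+,\zeta(w)]$ lies between $\ell(w)/2$ and $\ell(w)$, where $\ell(w)=(\zeta(w)-m_+)/w$. By convexity of $D$, the function $\ell$ is nonincreasing and at least $1/B$. Hence
$$I(w)\ge\frac1{2B},\qquad I(2w)\ge\frac{I(w)}2,\qquad I(w')\le2I(w)\ \text{ for }w'\ge w.$$
By Theorem 3.5 it is enough to compare $\Phi(V)$ with $I(V)$.

*Lower bound.* Let $w=\epsilon g(\epsilon)$. The function $W=F_\epsilon-D$ decreases from $w$, and $W(\zeta(w))>-w$. So $2w\ge\epsilon\underline vI(w)$. Choose $\epsilon=16V/(\underline vI(2V))$. If $w\le2V$, this inequality would give $2w\ge8V$, a contradiction. So $w>2V$, and $\Phi(V)\ge V/\epsilon\ge\underline vI(V)/32$.

*Upper bound.* Given $\epsilon$, choose $w$ with $w=2\epsilon\bar vI(w)$. This is possible by continuity and the bounds on $I$ above. The solution with $W(z_0)=2w$ has $W\ge w$ on $[z_0,\zeta(w)]$. Moreover,
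$$\theta(\zeta(w))\ge\frac1{\bar v\,\ell(w)}\ge\frac1{2\bar vI(w)}=\frac\epsilon w.$$
By Lemma 2.2(a) this solution is global, so $\epsilon g(\epsilon)\le2w$. Thus $g(\epsilon)-V/\epsilon\le0$ if $w\le V/2$. Otherwise $g(\epsilon)\le4\bar vI(w)\le16\bar vI(V)$. ∎

If $c$ is twice differentiable at $\lambda$ with $c''(\lambda)>0$, then $m_-=m_+=m$ and $D(m+t)\sim t^2/(2c''(\lambda))$. So $Q^*(V)=\Theta(V^{-1/2})$, with no logarithmic factor. Other shapes give other orders:

- If $D(m+t)=\Theta(|t|^r)$ as $t\to0$, with $r>1$, then $Q^*(V)=\Theta(V^{-(1-1/r)})$.
- If $D(m+t)=\Theta(|t|\log^{-k}(1/|t|))$ as $t\to0$, with $k>0$, then $Q^*(V)=\Theta(\log^{1+k}(1/V))$.

### 4.2 Costs that are linear on both sides of $\lambda$

In the rest of Section 4, constants may depend on the whole model. The function $c$ is linear on an interval on each side of $\lambda$ exactly when $u(m_-)<0<u(m_++)$. This covers Cases 1, 2 and 3 of [1], and places no restriction on $c$ beyond these intervals. Put $\Delta=m_+-m_-$ and $\sigma^2=\mathbb EX_{m_+}^2$.

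**Proposition 4.2.** *If $u(m_-)<0<u(m_++)$, then as $V\downarrow0$,*
$$Q^*(V)=\frac{\sigma^2\Delta}{4V}+G(V)+O(1),\qquad G(V)=\int_{z_0}^{m_-}\frac{v(z)\,dz}{D(z)+V}.$$

*Proof.* By Lemma 2.2(b) and $u(m_++)>0$, we have $\epsilon/\bar\theta\le F_\epsilon(m_+)\le C\epsilon$. On $(m_-,m_+]$ we have $u=0$, so $X_z=X_{m_+}$ a.s. and $v=\sigma^2/2$ there. With $w=F_\epsilon(m_-)$ and $b=\sqrt{\sigma^2\Delta\epsilon}$, equation (4) gives $w^2=F_\epsilon(m_+)^2+b^2$. So $\max(b,\epsilon/\bar\theta)\le w\le b+C\epsilon$.

For $z=m_--t\ge z_0$ we have $D(z)\ge|u(m_-)|t$. Integrating the equation for $W$ leftwards gives
$$0\le W(z)-w\le C\epsilon\log(1+t/w).$$
Consequently
$$0\le G(w)-\int_{z_0}^{m_-}\frac v{F_\epsilon}\le C\epsilon\int_0^\infty\frac{\log(1+t/w)}{(t+w)^2}\,dt=\frac{C\epsilon}{w}=O(1).$$
Since $g(\epsilon)=w/\epsilon+\int_{z_0}^{m_-}v/F_\epsilon$, we obtain, uniformly in $\epsilon$,
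$$g(\epsilon)=b/\epsilon+G(w)+O(1).$$
The lower bound on $D$ also gives $0\le-wG'(w)\le C$. So $G(w)\le G(V)+C\log^+(V/w)$, and $G(w)=G(V)+O(1)$ when $w=\Theta(V)$.

If $\Delta=0$, then $w=\Theta(\epsilon)$. The choice $\epsilon=V$ gives $\Phi(V)\ge G(V)-O(1)$. The reverse inequality holds because $C\log^+\tau-\tau$ is bounded above for $\tau>0$.

If $\Delta>0$, then
$$g(\epsilon)-\frac V\epsilon=\sigma^2\Delta\Big(\frac1b-\frac V{b^2}\Big)+G(w)+O(1).$$
The first term has its maximum $\sigma^2\Delta/(4V)$ at $b=2V$, where $w=\Theta(V)$. This gives the lower bound on $\Phi$. For $b\ge V/2$ we have $G(w)\le G(V)+O(1)$. For $b<V/2$ the first term is at most $-\sigma^2\Delta/b$, which outweighs $C\log(V/b)\le CV/b$ when $V$ is small. This gives the upper bound. ∎

If $z_*=m_-$, then $G=0$. Otherwise left continuity of $u$ and $v$ gives
$$G(V)\sim\frac{\log(1/V)}{|\theta(m_-)|}.$$
With finitely many batch sizes and fade states, $u$ and $v$ are constant just to the left of $m_-$, and the difference of the two sides is $O(1)$.

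### 4.3 Power law costs

For $p>1$ let $\widehat W$ be the least solution on $\mathbb R$ of
$$\widehat W'(\xi)=-\frac{|\xi|^{-1/p}}{|\xi|+\widehat W(\xi)},\qquad |\xi|+\widehat W(\xi)>0,$$
and let $\Lambda_p=\widehat W(-\infty)$. Appendix C shows that $\widehat W$ exists and that $0<\Lambda_p<\infty$. It also shows that $\Lambda_2=4^{1/3}|a_1|$, where $a_1=-2.338\ldots$ is the first zero of the Airy function.

**Proposition 4.3.** *Suppose that $z_*<m_-=m_+=m$, and that for some $p>1$, $\kappa>0$, $\eta>0$ and $\nu\in\mathbb R$,*
$$\frac1{|\theta(z)|}=\kappa D(z)^{-1/p}+\begin{cases}\nu+O(D(z)^\eta),&z\uparrow m,\\ O(1),&z\downarrow m.\end{cases}\tag{13}$$
*Then as $V\downarrow0$,*
$$Q^*(V)=K_pV^{-1/p}+\nu\log\frac1V+O(1),\qquad K_p=p\kappa\Big(\frac{\Lambda_p}{p+1}\Big)^{1+1/p}.$$

The proof is in Appendix C.

**Example.** Take a single fade state and a convex cost equal to $P(\lambda)+m(s-\lambda)+a|s-\lambda|^p$ near $\lambda$, with $a>0$. Let $\sigma^2$ and $\mu_3$ be the second and third central moments of $A$. Near $m$ we have $D=(p-1)a|u|^p$. Expanding the identity $\log\mathbb Ee^{\theta(A-\lambda)}=\theta u$ gives
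$$\frac1\theta=\frac{\sigma^2}{2u}+\frac{\mu_3}{3\sigma^2}+O(|u|).$$
So (13) holds with $\kappa=\frac12\sigma^2((p-1)a)^{1/p}$ and $\nu=-\mu_3/(3\sigma^2)$. In this example the logarithmic term is the same for every $p$ and $a$.

## 5 Conclusions

For bounded IID input under M1 and M2, one differential equation gives the whole tradeoff curve up to an additive constant. The growth rates found separately in [1] for such models correspond to particular shapes of $D$ near its zero set. For each Lagrange multiplier, an explicit monotone stationary policy is optimal to within the holding cost of a bounded number of customers.

We have not treated correlated input, admission control, or several queues, and we have not tried to make the constant $C$ small. When $Q^*(V)$ stays bounded, Theorem 3.5 does not give the rate at which it approaches its limit.

## Appendices

### A. Proof of Lemma 2.2

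The right side of (4) is measurable in $z$ and locally Lipschitz in $F>0$, with bounded coefficients. So solutions exist locally, are unique, are ordered by their initial values, and depend continuously on them. They cannot blow up at a finite $z$.

If $F(z)<\epsilon/\bar\theta$, then $F'$ stays below a negative constant from $z$ onwards, and $F$ reaches zero at a finite price. The same sign shows that no solution reaches zero when continued to the left. So every solution extends back to $z_0$.

If $z>m_+$, then $\theta(z)>0$. Since $\theta$ is nondecreasing, a solution with $F(z)\ge\epsilon/\theta(z)$ stays at or above this constant on $[z,\infty)$. This proves (a).

Global solutions therefore exist, and all of them are at least $\epsilon/\bar\theta$. By continuous dependence, their infimum $F_\epsilon$ is a global solution. It is least on each $[z,\infty)$ because solutions extend to the left. If $F_\epsilon(z)>\epsilon/\theta(z)$ at some $z>m_+$, then (a) would give a smaller global solution. This proves (b).

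The function $W=F_\epsilon-D$ is decreasing, so $W(z_0)\ge W(m_-)=F_\epsilon(m_-)>0$. Now fix $z_+>m_+$ and $w>0$. If $\epsilon\bar v(z_+-z_0)\le w^2$, the solution with $W(z_0)=2w$ has $W\ge w$ on $[z_0,z_+]$. If also $\epsilon\le w\theta(z_+)$, it is global by (a). So $F_\epsilon(z_0)-D(z_0)\le2w$ for small $\epsilon$, which proves (c). ∎

### B. Proof of Lemma 3.4

Fix $z_+>m_+$ and an integer $T$. The policy alternates two phases.

1. *Clearing.* Serve $s_{z_+}(H[n])$ until the queue is below $B$.
2. *Block.* Set aside the remaining work, which is less than $B$. For $T$ slots run $\gamma_\epsilon$ on a virtual queue that starts empty and receives the new arrivals.

Let $Tp_T$ and $Tq_T$ be the expected total cost and the expected cumulative virtual queue length in a block. By Lemma 3.3,
$$\limsup_{T\to\infty}(p_T+\epsilon q_T)\le c(\lambda)+\epsilon(g(\epsilon)+C).$$

During clearing the cost per slot is at most $z_+B$. The drift of $q$ is $-u(z_+)<0$, and the drift of $q^2$ is at most $-2u(z_+)q+B^2$. So a clearing phase started at $q$ has expected cost and expected cumulative queue length $O(1+q^2)$. By the second moment bound in Lemma 3.3, both are at most some $K'$, independent of $T$, for a clearing phase that follows a block.

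At most $N/T+1$ blocks begin in the first $N$ slots. All costs are nonnegative, and the initial clearing phase has finite expected totals. Hence
$$\overline P\le p_T+K'/T,\qquad \overline Q\le q_T+B+K'/T.$$
Let $T\to\infty$ and absorb $B$ into $C$. ∎

### C. Proof of Proposition 4.3

*The reference solution.* The function $\widehat F=|\xi|+\widehat W$ satisfies $\widehat F'=\operatorname{sign}\xi-|\xi|^{-1/p}/\widehat F$. As in Appendix A, solutions extend to the left, and a solution with $\widehat F(\xi)\ge\xi^{-1/p}$ at some $\xi>0$ is global. A solution that is small enough at a point of a given compact interval has $\widehat F'\le-1$ from there until it vanishes. So global solutions are locally uniformly bounded away from zero, and a least one exists. It satisfies $\widehat F\le\xi^{-1/p}$ for $\xi>0$. Since $\widehat W(0)>0$ and $|\xi|^{-1-1/p}$ is integrable at $-\infty$, we have $0<\Lambda_p<\infty$.

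For $p=2$ put $\xi=t|t|$ and $x=-\widehat W$. Then $dt/dx=(t^2-x)/2$, with $t\sim\sqrt x$ as $x\to\infty$. The classical substitution $t=-2\psi'/\psi$ gives $\psi''=x\psi/4$, and the behaviour at infinity selects $\psi(x)=\mathrm{Ai}(4^{-1/3}x)$. We have $t\to-\infty$ at the largest zero of $\psi$, so $\Lambda_2=4^{1/3}|a_1|$.

*Change of variable.* Use $\xi=\operatorname{sign}(z-m)D(z)$ as the variable. Put $\rho=1/|\theta|$ and $D_0=D(z_0)>0$. Since $v\,dz=\rho\,d\xi$, the least solution satisfies
$$W'=-\epsilon\rho/F,\qquad F=|\xi|+W,\qquad \xi\ge-D_0.$$
Let $\rho_0=\kappa|\xi|^{-1/p}$ and $w=(\kappa\epsilon)^{p/(p+1)}$. The least solution of the same equation with $\rho_0$ in place of $\rho$ is $W_0(\xi)=w\widehat W(\xi/w)$. Write $F_0=|\xi|+W_0$. By (13) and the monotonicity of $\theta$, there is $C_0$ with $|\rho-\rho_0|\le C_0$ for all $\xi>-D_0$, $\xi\neq0$. We let $\epsilon\downarrow0$, so that $\epsilon=o(w)$.

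*The range $\xi>0$.* Here $F\le\epsilon\rho$ and $F_0\le\epsilon\rho_0$. The second inequality gives $\rho F_0\le\rho_0(F_0+C_0\epsilon)$, and so
$$(F_0+C_0\epsilon)'=1-\frac{\epsilon\rho_0}{F_0}\le1-\frac{\epsilon\rho}{F_0+C_0\epsilon}.$$
Thus the solution for $\rho$ that starts from $F_0(0)+C_0\epsilon$ stays at or above $F_0+C_0\epsilon$, and is global. Hence $F(0)\le F_0(0)+C_0\epsilon$. Exchanging the roles of $\rho$ and $\rho_0$ gives
$$|W(0)-W_0(0)|\le C_0\epsilon.$$

*The range $\xi=-t$, $0\le t\le D_0$.* For small $\epsilon$, both $F$ and $F_0$ are at least $t+c_0w$, where $c_0=\widehat W(0)/2$. The difference $E(t)=W(-t)-W_0(-t)$ satisfies
$$E'=\frac{\epsilon(\rho-\rho_0)}F-\frac{\epsilon\rho_0}{FF_0}\,E.\tag{14}$$
The last term acts to decrease $|E|$, so $|E(t)|\le C\epsilon(1+\log(1+t/w))$. In particular $W\le Cw$. The integral of the last term of (14) is then at most $C\epsilon^2w^{-1-1/p}=O(\epsilon)$ in modulus.

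By (13) and $t+c_0w\le F\le t+Cw$, the integral of the first term is $\epsilon\nu\log(1/w)+O(\epsilon)$. Also $W_0(-D_0)=\Lambda_pw+O(\epsilon)$. Since $\epsilon g(\epsilon)=W(-D_0)$, we conclude that
$$g(\epsilon)=\kappa\Lambda_pw^{-1/p}+\nu\log(1/w)+O(1)$$
for all $\epsilon$ below some $\epsilon_0$.

*The supremum.* For $\epsilon\ge\epsilon_0$ we have $g(\epsilon)\le\Phi(1)+1/\epsilon_0$, so these values do not matter as $V\downarrow0$. For $\epsilon<\epsilon_0$ put $w=V\tau$. Then
$$g(\epsilon)-\frac V\epsilon=\kappa V^{-1/p}\varphi(\tau)+\nu\log\frac1V-\nu\log\tau+O(1),\qquad \varphi(\tau)=\tau^{-1/p}\Big(\Lambda_p-\frac1\tau\Big).$$
The function $\varphi$ has its maximum $\varphi^*=K_p/\kappa$ at $\tau=(p+1)/\Lambda_p$. Choose $\tau_1<\tau_2$ on either side of this point so that $\varphi\le-1/\tau$ for $\tau<\tau_1$ and $\varphi\le\varphi^*/2$ for $\tau>\tau_2$.

For $\tau<\tau_1$ and small $V$, the first term outweighs $|\nu\log\tau|$. For $\tau>\tau_2$ we have $|\log\tau|=O(\log(1/V))=o(V^{-1/p})$, because $w$ is bounded. So for small $V$ the supremum may be restricted to $[\tau_1,\tau_2]$, where $\log\tau=O(1)$. This gives the expansion for $\Phi$, and Theorem 3.5 transfers it to $Q^*$. ∎
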